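# Weak-to-Strong Boosting for Control of Nonlinear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a controller that is only slightly better than a fixed baseline can be turned into one that competes with the best policy in a class. We show that it can, on a single trajectory of a nonlinear system with adversarial disturbances and nonconvex costs, provided the system can recover from a change of controller. The number of weak controllers needed depends neither on the dimension nor on the policy class. For systems with bounded memory, $N$ weak controllers with edge $\gamma$ and additive error $R$ give regret at most $3R/\gamma+2T/\sqrt{\gamma N}$, for every memory length. This is optimal unless $R$ is very small. We also show that weak controllers for convex losses, on which earlier boosting for control relies, do not suffice for any system whose response is not affine.

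## 1 Introduction

The founding theorem of boosting says that a learner with any advantage over guessing can be made as accurate as we please [17]. A counterpart for control would be valuable. Most plants already run under some default controller, and improving on it a little is much easier than approaching the best policy.

Agarwal, Brukhim, Hazan and Lu [1] began this program. Their algorithm averages the actions of $N$ controllers, each with low regret on linear losses, and competes with the convex hull of the policy class. Their result leaves two gaps. The controllers being combined must already have low regret. In addition, the cost must be convex as a function of past actions, which holds for linear dynamics and fails for typical nonlinear ones.

Later work obtained weak-to-strong guarantees for online classification [5, 16] and online convex optimization [11], neither of which has a state. Boosting for reinforcement learning [7] allows a state, but uses sampled episodes, and its guarantees depend on policy completeness and distribution mismatch. For nonlinear online control, existing methods keep a weight for every candidate controller [13, 15], or give local guarantees when convexity fails [14].

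In this paper we close both gaps. To our knowledge, ours is the first weak-to-strong theorem for non-stochastic control. It gives global policy regret on nonlinear systems, without resets or convexity.

**The notion of a weak controller.** Fix a baseline, such as zero control or an existing PID loop. We call a controller weak if it obtains a $\gamma$ fraction of the improvement that the best policy makes over the baseline, up to an additive error $R$. This is the inequality used in [5, 11], but we require it for nonconvex costs as well. Some such strengthening is unavoidable: Theorem 3.6 shows that a guarantee on all convex losses is not enough once the system is nonlinear.

**Selection in place of averaging.** A weak controller resembles a mixture that follows a good policy with probability $\gamma$ and the baseline otherwise. On a nonlinear system, the average of good actions can be bad. We therefore simulate $N$ weak controllers, keep roughly the $\gamma N$ that are *farthest* from the baseline, and follow a random one of them.

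Each weak controller is trained on the true cost plus a price for leaving the baseline. The prices ensure that the discarded controllers are, on average, close to the baseline. This has two effects: discarding them loses little, and switching is cheap, because a controller enters or leaves the kept set near the baseline.

**Dynamics that recover.** Our first algorithm needs only that the system can be steered from one trajectory onto a nearby one. This covers contracting systems and unstable ones such as the inverted pendulum, and Theorem 3.5 shows that the condition cannot be dropped. Our second algorithm works in the bounded memory model of [1], and its overhead does not depend on the memory length.

Section 2 gives the setup and Section 3 the algorithms and results. Section 4 proves the first theorem. Section 5 treats very weak edges, gain scheduling, unknown systems and random baselines. The remaining proofs are in the Appendix.

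## 2 Background and Setup

### 2.1 Non-stochastic Control

We use the model of [1, 2] with general dynamics. In round $t\in[T]$ the controller is in state $x_t\in\mathcal X$, plays $u_t\in\mathcal U$, and pays $c_t(z_t)$, where $z_t=(x_t,u_t)$. The state then moves to
$$x_{t+1}=f_t(z_t),\qquad\text{for example } f_t(x,u)=f(x,u)+w_t .$$
The initial state is known. The maps $f_t$, the costs $c_t$ and any side information are fixed in advance. The functions $f_t$ and $c_t$ are revealed after round $t$.

Let $d$ be a metric on $\mathcal X\times\mathcal U$ and $d_{\mathcal X}$ a metric on $\mathcal X$, with $d_{\mathcal X}(x,x')\le d((x,u),(x',u'))$. Each $f_t$ is $L$-Lipschitz, where $L\ge1$. A cost is *admissible* if it is 1-Lipschitz, and each $c_t$ is admissible.

A policy $\pi$ determines a trajectory $z^\pi_1,\dots,z_T^\pi$, which may depend on the dynamics and side information but not on the costs. The *baseline* is a known deterministic causal policy, with trajectory $z_t^0$. We compete with a class $\Pi$, and normalize so that $d(z_t^\pi,z^0_t)\le1$ for all $\pi\in\Pi$. The *gain* of a trajectory under costs $g=(g_t)$ is
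$$G_g(z)=\sum_{t=1}^T\big(g_t(z^0_t)-g_t(z_t)\big).$$
We write $G_g(\pi)$ and $G_g(\mathcal A)$ for the gains of a policy and of a controller. Then $G_g(\pi)\le T$ for admissible $g$, and the usual policy regret is
$$\mathrm{Regret}=\sup_{\pi\in\Pi}G_c(\pi)-\mathbb E\,G_c(z).$$

**Definition 2.1 (Recoverability).** Let $\kappa\ge1$. The system is *$\kappa$-recoverable* if there is a known causal rule, the *tracker*, with the following property. Given reference points $\tilde z_t=(\tilde x_t,\tilde u_t)$ one at a time, with $\tilde x_1=x_1$, it produces a true trajectory satisfying
$$\sum_{t\le T}d(z_t,\tilde z_t)\le\kappa\sum_{t<T}d_{\mathcal X}\big(f_t(\tilde z_t),\tilde x_{t+1}\big).$$

We call the terms on the right *jumps*. This inequality, and the device of tracking simulated trajectories, are used by Xu [18] for linear systems. A related condition appears in [8].

If $d=d_{\mathcal X}+d_{\mathcal U}$ and each $f_t(\cdot,u)$ is a $\rho$-contraction, then playing $\tilde u_t$ gives $\kappa=1/(1-\rho)$. For an unstable example, take the pendulum $\theta'=\theta+h\omega$, $\omega'=\omega+h(a\sin\theta+u)$, with additive disturbances and unconstrained torque. The feedback
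$$u=\tilde u-a(\sin\theta-\sin\tilde\theta)-(\theta-\tilde\theta)/h^2-2(\omega-\tilde\omega)/h$$
makes the error dynamics linear and nilpotent, so $\kappa$ depends only on $a$ and $h$.

**Bounded memory.** In the second model, the cost in round $t$ is an arbitrary function $\ell_t:\mathcal U^H\to[0,1]$ of the last $H$ actions, called a *loss of memory $H$*. Actions before round 1 are fixed. A policy is identified with its action sequence, and gain and regret are defined as above. If the true costs of a system are always within $\varepsilon$ of such losses, the two regrets differ by at most $2\varepsilon T$, as in [1]. We assume neither convexity nor continuity of $\ell_t$.

### 2.2 Online Boosting

We use the oracle model of [1, 3]. A *booster* runs $N$ copies $\mathcal A_1,\dots,\mathcal A_N$ of a weak controller, with independent coins. Each copy runs once through the $T$ rounds, on its own simulation of the system. In each round the booster sees what the copies do, then acts, and then passes each copy a cost of its choice. It has no other access to $\Pi$.

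In gradient boosting [1, 3, 11], the $i$th copy receives the gradient of the loss at a combination of the earlier predictions. We keep this sequential structure but use no gradients. Our prices come from a binomial potential of the kind introduced in boost-by-majority [9] and its online version [4]. Here the potential counts the copies that have left the baseline, where those works count correct votes.

## 3 Algorithms and Main Results

| Algorithm | Setting | Weak controller | Order of regret |
|---|---|---|---|
| DynaBoost1 [1] | smooth convex losses, memory $H$ | $\gamma=1$, linear losses | $R+HT/N$ |
| BoOCO [11] | convex losses, no state | edge $\gamma$, linear losses | $R/\gamma+T/(\gamma\sqrt N)$ |
| TrimBoost | recoverable nonlinear system | edge $\gamma$, Lipschitz costs | $\Lambda R/\gamma+T\sqrt{\ln\Lambda/(\gamma N)}$ |
| LaneBoost | arbitrary losses, memory $H$ | edge $\gamma$, memory $3H-2$ | $R/\gamma+T/\sqrt{\gamma N}$ |

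*Table 1: Summary of results. Here $\Lambda=1+\kappa(1+L)$. The first two algorithms compete with $\mathrm{conv}(\Pi)$ and ours with $\Pi$. The weak controllers differ, so the rates are not directly comparable.*

### 3.1 *TrimBoost*: Boosting on Recoverable Systems

**Definition 3.1.** Let $\gamma\in(0,1]$ and $R\ge0$. An online controller $\mathcal A$ is *$(\gamma,R)$-weak* if, for every fixed sequence $g$ of admissible costs and every $\pi\in\Pi$,
$$\mathbb E\,G_g(\mathcal A)\ge\gamma\,G_g(\pi)-R .$$

We assume that the trajectories of $\mathcal A$ are bounded, so that expectations exist. The size of the bound plays no role. If $\Pi$ contains the baseline, then a controller with regret $R$ is $(\gamma,R)$-weak for every $\gamma$. Our main theorem is a converse.

Write $n=\gamma N$ and $\Lambda=1+\kappa(1+L)$. For an integer $K$, chosen by the algorithm, define the prices
$$\lambda_i(k)=\Pr\big[k+\mathrm{Bin}(N-i,\gamma)\ge K\big].$$

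> **Algorithm 1: TrimBoost**
>
> Set $K=\min\{N,\lceil n+2\sqrt{n\ln\Lambda}\rceil\}$ and $S_0=\emptyset$. For $t=1,\dots,T$:
>
> 1. Get the simulated point $z_t^i$ of each $\mathcal A_i$, and set $r_t^i=d(z_t^i,z_t^0)$.
> 2. Let $S_t$ consist of the $K$ indices with the largest $r^i_t$, breaking ties by index.
> 3. If $t>1$ and $i_{t-1}\in S_t$, set $i_t=i_{t-1}$. Otherwise draw $i_t$ uniformly from $S_t\setminus S_{t-1}$.
> 4. Give the reference $z_t^{i_t}$ to the tracker, and play its action.
> 5. Receive $c_t$ and $f_t$, and advance the simulations. Pass to $\mathcal A_i$ the cost
> $$g_t^i(z)=\frac{c_t(z)+\Lambda\,\phi_t^i\big(d(z,z_t^0)\big)}{1+\Lambda},$$
> where
> $$\phi_t^i(r)=\int_0^{\min\{r,1\}}\lambda_i\big(|\{j<i:r_t^j>s\}|\big)\,ds+(r-1)_+ .$$

Each $\phi_t^i$ is piecewise linear. Apart from the simulations and the tracker, a round takes $N$ distance evaluations and $O(N^2)$ arithmetic operations.

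**Theorem 3.2.** *Suppose that the system is $\kappa$-recoverable, $\mathcal A$ is $(\gamma,R)$-weak, and $\gamma N\ge\ln\Lambda$. Then Algorithm 1 satisfies*
$$\mathrm{Regret}\le\frac{(1+\Lambda)R}{\gamma}+4T\sqrt{\frac{\ln\Lambda}{\gamma N}} .$$

Thus $O(\ln\Lambda/(\gamma\varepsilon^2))$ weak controllers make the second term at most $\varepsilon T$, in any dimension. The proof is in Section 4.

### 3.2 *LaneBoost*: Optimal Boosting with Bounded Memory

With bounded memory, the factor $\Lambda$ can be removed. In exchange, the weak controller must handle memory $M=3H-2$. That is, the admissible costs in Definition 3.1 are now all functions $\mathcal U^M\to[0,1]$.

Call a copy *active* in a round if its action differs from the baseline's. The algorithm packs the activity of the $N$ copies into $K$ action sequences, called *lanes*, and follows one lane throughout.

> **Algorithm 2: LaneBoost**
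>
> Create $K=\lceil n\rceil$ free lanes and choose one uniformly at random. Divide time into blocks of $H$ rounds. For $t=1,\dots,T$:
>
> 1. Get the actions of the copies. If $t$ starts a block, lift all bans.
> 2. Free each lane whose owner is inactive in all of the rounds $t-H+1,\dots,t$.
> 3. Go through the active, unbanned copies that have no lane. Give each a free lane if there is one, and otherwise ban it.
> 4. Each lane takes its owner's action, or the baseline's if it is free. Play the action of the chosen lane.
> 5. Receive $\ell_t$. Let $k_t^i$ be the number of copies $j\le i$ that were active at some time in the last $M$ rounds. Pass to $\mathcal A_i$ the loss
> $$g^i_t(v)=\tfrac13\Big(\ell_t(v)+2\lambda_i(k_t^{i-1})\,\mathbf 1[v\ne v_t^0]\Big),\qquad v\in\mathcal U^M .$$
> Here $v_t^0$ lists the baseline's last $M$ actions, and $\ell_t$ reads the last $H$ entries of $v$.

**Theorem 3.3.** *Let $\mathcal A$ be $(\gamma,R)$-weak for memory $3H-2$. For every action set, every $N$, and all losses of memory $H$, Algorithm 2 satisfies*
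$$\mathrm{Regret}\le\frac{3R}{\gamma}+\frac{2T}{\sqrt{\gamma N}} .$$

### 3.3 Lower Bounds

The first lower bound matches Theorem 3.3 for every $H$.

**Theorem 3.4.** *Let $\gamma\le1/2$, $\gamma N\ge1$, $T\ge M=3H-2$ and $R\ge2\gamma\sqrt{MT\ln(20N)}$. For every booster there are losses of memory $H$, a class $\Pi$, and a controller that is $(\gamma,R)$-weak for memory $M$, such that*
$$\mathrm{Regret}\ge\frac1{350}\min\Big\{T,\ \frac R\gamma+\frac T{\sqrt{\gamma N}}\Big\}.$$

The case $H=1$ is a system with a single state. It shows that the second term of Theorem 3.2 is optimal up to the factor $\sqrt{\ln\Lambda}$. The next result shows that the first term has the right dependence on $\kappa$.

**Theorem 3.5.** *Let $\gamma\le1/2$ and $R\ge\gamma$, and let $2\le\kappa\le T$ be an integer. For every $N$ and every booster, there is a $\kappa$-recoverable instance with $L=1$ and a $(\gamma,R)$-weak controller such that $\mathrm{Regret}\ge\frac18\min\{T,\kappa R/\gamma\}$.*

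Taking $\kappa=T$ shows that, without recoverability, regret can be linear even when $R$ is constant.

Finally, weak controllers for convex losses, which include the linear and quadratic losses of [1], do not suffice.

**Theorem 3.6.** *Let $\mathcal U$ be convex, and let $h:\mathcal U^H\to[0,1]$ be any function that is not affine. There is $a>0$, depending only on $h$, such that the following holds for all $N$ and $T$. For every booster that passes convex losses of memory $H$, there are a policy $\pi$, losses $\ell_t\in\{0,h,1-h\}$ and a deterministic controller $\mathcal A$ such that:*

1. *$\mathcal A$ has regret at most $H+2\sqrt{HT\ln(NT)}$ against $\pi$ on every sequence of convex losses of memory $H$;*
2. *the booster, run with $N$ copies of $\mathcal A$, has regret at least $a\lfloor T/H\rfloor-1$ against $\pi$.*

We may take $h$ to be a rescaled coordinate of the state, viewed as a function of the recent actions. The costs are then affine in the state, so nonlinearity of the dynamics alone causes the failure.

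## 4 Proof of Theorem 3.2

Both algorithms rest on one identity. Let $\Psi=\mathbb E\,(\mathrm{Bin}(N,\gamma)-K)_+$.

**Lemma 4.1.** *Let $a_1,\dots,a_N\in\{0,1\}$ and $k_i=a_1+\dots+a_i$, with $k_0=0$. Then*
$$(k_N-K)_+=\Psi+\sum_{i=1}^N\lambda_i(k_{i-1})\,(a_i-\gamma).$$

*Proof.* Let $\Psi_i(k)=\mathbb E\,(k+\mathrm{Bin}(N-i,\gamma)-K)_+$. Then $\Psi_i(k+1)-\Psi_i(k)=\lambda_i(k)$ and $\Psi_{i-1}(k)=\Psi_i(k)+\gamma\lambda_i(k)$. Hence $\Psi_i(k_i)-\Psi_{i-1}(k_{i-1})=\lambda_i(k_{i-1})(a_i-\gamma)$. Sum over $i$. ∎

*Proof of Theorem 3.2.* Let $\Delta_t=\sum_{i\notin S_t}r_t^i$ be the total distance of the discarded copies from the baseline.

**Step 1: the loss from discarding and switching.** The draws $i_t$ do not affect the copies, so we may condition on the trajectories of all copies. Since $|S_t\setminus S_{t+1}|=|S_{t+1}\setminus S_t|$, induction shows that $i_t$ is uniform on $S_t$. Copy $i$ gains at most $r_t^i$ in round $t$. The expected gain of the reference is therefore at least
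$$\frac1K\Big(\sum_iG_c(\mathcal A_i)-\sum_t\Delta_t\Big).$$

The reference jumps only when it switches from some $i\in S_t\setminus S_{t+1}$ to some $j\in S_{t+1}\setminus S_t$. The jump is then
$$d_{\mathcal X}(x^i_{t+1},x^j_{t+1})\le d_{\mathcal X}(x^i_{t+1},x^0_{t+1})+d_{\mathcal X}\big(f_t(z_t^0),f_t(z_t^j)\big)\le r^i_{t+1}+Lr^j_t .$$
Each such $i$, and each such $j$, occurs with probability $1/K$. Since $i\notin S_{t+1}$ and $j\notin S_t$, the expected jump is at most $(\Delta_{t+1}+L\Delta_t)/K$.

The costs are 1-Lipschitz, so by Definition 2.1 tracking loses at most $\kappa(1+L)\sum_t\Delta_t/K$ in expectation. Removing the conditioning gives
$$K\,\mathbb E\,G_c(z)\ge\mathbb E\Big[\sum_iG_c(\mathcal A_i)-\Lambda\sum_t\Delta_t\Big].\tag{1}$$

**Step 2: charging the loss to the copies.** Because $S_t$ holds the $K$ largest distances,
$$\Delta_t=\int_0^\infty\big(|\{i:r_t^i>s\}|-K\big)_+\,ds .$$
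For $s<1$, apply Lemma 4.1 with $a_i=\mathbf 1[r^i_t>s]$. For $s\ge1$, bound the integrand by $|\{i:r_t^i>s\}|$. Integrating gives
$$\Delta_t\le\Psi+\sum_i\big(\phi_t^i(r_t^i)-\gamma\,\phi_t^i(1)\big).\tag{2}$$

**Step 3: the weak guarantee.** Each $\phi_t^i$ is nondecreasing, 1-Lipschitz and zero at zero. In particular, $g_t^i$ is admissible.

By induction on $i$, the entire sequence $g^i$ is determined by the coins of $\mathcal A_1,\dots,\mathcal A_{i-1}$. Conditioned on those coins it is a fixed sequence, so Definition 3.1 applies to $\mathcal A_i$. A policy $\pi\in\Pi$ stays within distance 1 of the baseline, so $\phi^i_t(d(z^\pi_t,z^0_t))\le\phi_t^i(1)$. Therefore
$$\mathbb E\Big[G_c(\mathcal A_i)-\Lambda\sum_t\big(\phi_t^i(r_t^i)-\gamma\,\phi_t^i(1)\big)\Big]\ge\gamma\,G_c(\pi)-(1+\Lambda)R .$$
Sum over $i$ and use (1) and (2):
$$K\,\mathbb E\,G_c(z)\ge n\,G_c(\pi)-(1+\Lambda)NR-\Lambda\Psi T .$$
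Since $K\ge n$ and $G_c(\pi)\le T$, we obtain
$$\mathrm{Regret}\le\frac{(1+\Lambda)R}\gamma+\Big(\frac{K-n}{n}+\frac{\Lambda\Psi}{n}\Big)T.\tag{3}$$

**Step 4: the choice of $K$.** Let $\theta=\sqrt{(\ln\Lambda)/n}\le1$. Since $\Lambda\ge3$, we have $1/n\le\theta^2$. Hence $(K-n)/n\le2\theta+1/n\le3\theta$.

If $K=N$, then $\Psi=0$. Otherwise $K-n\ge2n\theta$. For $B\sim\mathrm{Bin}(N,\gamma)$,
$$\mathbb E\exp(\theta(B-n))\le\exp\big(n(\exp(\theta)-1-\theta)\big)\le\exp(n\theta^2).$$
Using $y_+\le\exp(\theta y)/\theta$, we get $\Psi\le\exp(-n\theta^2)/\theta=1/(\theta\Lambda)$. In both cases $\Lambda\Psi/n\le1/(\theta n)\le\theta$. The bracket in (3) is thus at most $4\theta$. ∎

## 5 Case Studies

### 5.1 Boosting an Arbitrarily Weak Edge

Definition 3.1 asks for a gain proportional to that of the best policy. Following the weaker notion of agnostic learner in [12], we can ask only for some gain when a large one is available.

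**Corollary 5.1.** *Let the system be $\kappa$-recoverable, and let $\mathcal A$ stay within distance 1 of the baseline. Suppose that $\mathbb E\,G_g(\mathcal A)\ge\gamma T$ for every admissible $g$ with $\sup_\pi G_g(\pi)>\alpha T$. Nothing is assumed for other $g$. For $\gamma N\ge\ln\Lambda$, there is a booster with*
$$\mathrm{Regret}\le(1+\Lambda)\Big(\alpha T+\frac{\sqrt{\kappa T}}\gamma\Big)+4T\sqrt{\frac{\ln\Lambda}{\gamma N}} .$$

*Proof.* We wrap $\mathcal A$ in a controller $\mathcal A'$. Let $y_t\in[-1,1]$ be the gain of $\mathcal A$ in round $t$, and let $\eta=1/(2\sqrt{\kappa T})$. Set $p_1=1/2$, and let $p_{t+1}$ be $p_t+\eta y_t$ clipped to $[0,1]$. Draw a single uniform $\xi\in[0,1]$. In round $t$, the controller $\mathcal A'$ tracks $\mathcal A$ if $\xi\le p_t$, and the baseline otherwise.

The online gradient bound [19] gives $\sum_tp_ty_t\ge(\sum_ty_t)_+-1/(8\eta)-\eta T/2$. There are at most $\eta T$ jumps in expectation, each of size at most 1. Hence, using $G_g(\pi)\le T$,
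$$\mathbb E\,G_g(\mathcal A')\ge\big(\mathbb E\,G_g(\mathcal A)\big)_+-\sqrt{\kappa T}\ge\gamma\big(G_g(\pi)-\alpha T\big)-\sqrt{\kappa T}.$$
Apply Theorem 3.2 to $\mathcal A'$. ∎

The limiting average regret is at most $(1+\Lambda)\alpha$, however small $\gamma$ is.

### 5.2 Boosting Specialists into Gain-Scheduled Controllers

As in [1], boosting can enlarge the class we compete with. Work in the bounded memory model. Suppose the side information places each round in one of $k$ regimes, and the regime changes at most $S$ times. The booster need not know the regimes. Given a policy $\pi$, let the *specialist* $\pi_j$ play the action of $\pi$ in regime $j$ and that of the baseline elsewhere.

**Corollary 5.2.** *Let $\mathcal A$ have regret at most $R_0$ against each of $\pi_1,\dots,\pi_k$ on all losses of memory $M$. Then Algorithm 2 with $\gamma=1/k$ has regret at most $3kR_0+9MS+2T\sqrt{k/N}$ against $\pi$.*

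*Proof.* Consider a round whose window of length $M$ contains $m$ regime changes. If $m=0$, the gains of the specialists in this round sum to the gain of $\pi$. Otherwise the two differ by at most $m+2\le3m$. Each change lies in at most $M$ windows, so $\sum_jG_g(\pi_j)\ge G_g(\pi)-3MS$. Thus $\mathcal A$ is $(1/k,\ R_0+3MS/k)$-weak against $\pi$. Apply Theorem 3.3. ∎

For example, let $\pi$ be a decision tree of depth $D$ over $p$ binary features, whose $k$ leaves each hold one of $Q$ policies. The number of such trees can be exponential in $k$, but there are at most $W=(2p+1)^DQ$ specialists. On $W$ experts, the algorithm of [10] has expected regret $O(\eta T+(\ln W)/\eta)$ and makes $O(\eta T)$ switches in expectation. Each switch affects at most $M$ losses, so $R_0=O(\sqrt{HT\ln W})$.

### 5.3 Boosting on an Unknown System

Algorithm 2 needs no model of the system if the copies take turns on the real plant. We use importance weighting, as in bandit boosting [6, 11].

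**Theorem 5.3.** *In the setting of Theorem 3.3, let $R>0$. Suppose that the booster observes only the value of its own loss, and that $\mathcal A$ needs only the value of its own. There is a booster with*
$$\mathrm{Regret}\le\frac{7\sqrt{HNRT}}\gamma+\frac{2T}{\sqrt{\gamma N}} .$$

For fixed $H$ and $\gamma$, a slowly growing $N$ makes this $o(T)$ whenever $R=o(T)$.

### 5.4 Boosting an Edge over Random Actions

The classical baseline is a random guess. Suppose the baseline is a randomized causal policy whose point in round $t$ has a known law $b_t$. Define the gain with $\mathbb E_{b_t}g_t$ in place of $g_t(z^0_t)$.

**Theorem 5.4.** *Let the system be $\kappa$-recoverable, let $\mathcal X\times\mathcal U$ have diameter at most 1, and let each $b_t$ be supported on at most $m$ points. Given a $(\gamma,R)$-weak controller, there is a booster with*
$$\mathrm{Regret}\le\frac{(1+\Lambda)R}\gamma+\frac{\Lambda T}{\gamma}\sqrt{\frac{2m}N}.$$

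## 6 Conclusions

On recoverable systems, an edge over a baseline can be boosted to vanishing average regret, with no convexity and no dependence on the dimension. With bounded memory, the overhead of boosting is the same as with no state, and it is optimal in the range of Theorem 3.4.

Several questions remain open. We do not know whether the factor $\sqrt{\ln\Lambda}$ or the dependence on $L$ in Theorem 3.2 is needed. We have not determined the optimal rate for $R$ below the threshold of Theorem 3.4, or for random baselines, where $m$ can be exponentially large. All our guarantees are in expectation, against an oblivious adversary.

## A Appendix

### A.1 Proof of Theorem 3.3

Fix $t$, and call the rounds $t-H+1,\dots,t$ the *window*. A copy is *spoiled* if, in some round of the window, it was active and was left without a lane.

**Lanes reproduce the unspoiled copies.** A lane that is free in round $s$, or is acquired in round $s$, played the baseline's actions in the $H-1$ rounds before $s$. Indeed, its last owner, if any, held it and was inactive for the $H-1$ rounds before it was freed, and the lane has followed the baseline since. In particular, a lane that is free in round $t$ has zero gain in that round.

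If an unspoiled copy is active in some round of the window, it holds one lane from that round through round $t$. There are therefore two cases for an unspoiled copy.

- It has no lane in round $t$. Then it was inactive throughout the window, and its gain in round $t$ is zero.
- It holds a lane acquired in round $s$. Then it was inactive in the rounds of the window before $s$. So the copy and its lane agree on the whole window.

For a spoiled copy, compare its loss with that of its lane, or with the baseline's if it has no lane. The two differ by at most 1. So in round $t$ the total gain of the lanes is at least the total gain of the copies minus the number of spoiled copies.

**Few copies are spoiled.** The window meets at most two blocks, and every spoiled copy was banned in one of them by round $t$. Fix one of these blocks, and let $F$ be the set of copies banned in it by round $t$.

Suppose $F\ne\emptyset$, and let $s$ be the round of the last of these bans. At that moment all $K$ lanes have owners. None of the owners is in $F$, and each was active at some time in rounds $s-H+1,\dots,s$. Each member of $F$ was active in the block by round $t$. The block starts no earlier than round $t-2H+2$. So all $K+|F|$ of these copies were active at some time in rounds $t-3H+3,\dots,t$, which are the last $M$ rounds.

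Hence $|F|\le(k_t^N-K)_+$, and at most $2(k^N_t-K)_+$ copies are spoiled. The booster follows a uniform lane, chosen independently of the copies, so
$$K\,\mathbb E\,G_\ell(u)\ge\mathbb E\Big[\sum_iG_\ell(\mathcal A_i)-2\sum_t(k_t^N-K)_+\Big].\tag{4}$$

**The weak guarantee.** Put $a_t^i=k_t^i-k_t^{i-1}$. As in Section 4, the sequence $g^i$ is fixed once we condition on the coins of the earlier copies. The indicator in $g^i_t$ equals $a_t^i$ for $\mathcal A_i$, is zero for the baseline, and is at most 1 for $\pi$. Thus
$$\mathbb E\Big[G_\ell(\mathcal A_i)-2\sum_t\lambda_i(k_t^{i-1})(a_t^i-\gamma)\Big]\ge\gamma\,G_\ell(\pi)-3R.\tag{5}$$
Summing over $i$ and using (4) and Lemma 4.1 gives
$$K\,\mathbb E\,G_\ell(u)\ge n\,G_\ell(\pi)-3NR-2\Psi T .$$
Since $K=\lceil n\rceil$, we have $\Psi\le\frac12\mathbb E|\mathrm{Bin}(N,\gamma)-n|\le\sqrt n/2$ and $1-n/K\le1/K\le1/\sqrt n$. Divide by $K$ and use $G_\ell(\pi)\le T$. ∎

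### A.2 Proof of Theorem 3.4

In each lower bound we take $\Pi=\{\pi\}$ and draw the instance at random. A lower bound on the average regret then holds for some fixed instance. The weak controller may depend on the instance, since the booster sees only its actions.

Divide time into episodes of $M$ rounds. The baseline always plays 0. The policy and the weak controller also play 0, except possibly in the first round of an episode. Call the action in that round the episode's *decision*. A window of length $M$ that ends in an episode contains that episode's decision and no other. The true loss will be a function of the decision in the first $H$ rounds of each episode, and zero in all other rounds.

**The term $R/\gamma$.** Use $J=\lfloor\min\{T,R/\gamma\}/M\rfloor\ge1$ episodes and the actions $\{0,+,-\}$. Each decision of $\pi$ is an independent uniform sign, and the loss is 1 for any other decision. Since $G_g(\pi)\le JM\le R/\gamma$ for every $g$, the baseline itself is $(\gamma,R)$-weak. The booster matches each decision with probability at most $1/2$. Its regret is at least $HJ/2\ge\min\{T,R/\gamma\}/12$.

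**The term $T/\sqrt n$.** Use $J=\lfloor T/M\rfloor$ episodes and the actions $\{0,1\}$. Let $\eta=1/(2\sqrt n)$, and for $j\in\{0,1,2\}$ set
$$Z_j=1-\gamma+\gamma(1-\eta)^j,\qquad p_j=(1-\eta)^j/Z_j,\qquad(s_0,s_1,s_2)=(1,-\tfrac34,\tfrac14).$$
Each episode $e$ gets an independent uniform type $j_e$. Given the types, the decisions $b_e$ of $\pi$ are independent Bernoulli$(p_{j_e})$ variables. The loss of decision $u$ is $s_{j_e}\mathbf 1[u=0]$. When $j_e=1$ we add $3/4$ to place it in $[0,1]$. This shift does not affect regret, and we ignore it below.

*The weak controller.* Let $y_e\in[-M,M]$ be the gain of deciding 1 in episode $e$, under the losses the controller receives. Let $B=M\sqrt{J\ln(20N)}$. The controller decides 1 with probability $\gamma p_{j_e}$, independently in each episode. It does so until the sum $\sum_ey_e(b_e-p_{j_e})$ over completed episodes first exceeds $B$. From then on it decides 1 with probability $\gamma b_e$.

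On a fixed loss sequence $g$, the quantity $\gamma G_g(\pi)-\mathbb E\,G_g(\mathcal A)$ equals $\gamma$ times the stopped sum. This is at most $\gamma(B+M)\le R$, so the controller is $(\gamma,R)$-weak.

*The ideal run.* Consider the run in which no copy ever changes its rule. Given the types, this run is independent of the $b_e$. Conditioned on the types and the run, each copy's sum has independent centered terms of range at most $M$. By Hoeffding's maximal inequality, the sum ever exceeds $B$ with probability at most $\exp(-2B^2/(JM^2))=(20N)^{-2}$. So the real and ideal runs coincide except with probability $1/(400N)$.

In the ideal run, the booster's only information about $j_e$ when it decides is the vector of the $N$ decisions of the copies. Under type $j$, a vector with $k$ ones has probability
$$P_j=\gamma^k(1-\eta)^{jk}(1-\gamma)^{N-k}/Z_j^N .$$
Hence $P_1^2=P_0P_2\,(Z_2/Z_1^2)^N$. Since $Z_1^2\ge(1-\gamma/2)^2\ge1-\gamma$,
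$$Z_2/Z_1^2=1+\gamma(1-\gamma)\eta^2/Z_1^2\le1+\gamma\eta^2 .$$
It follows that $P_1\le\exp(1/8)\sqrt{P_0P_2}\le\frac43(P_0+P_2/4)$. Equivalently, $\sum_js_jP_j\ge0$ for every vector. Whatever the booster does, the expected loss of its decision is nonnegative.

*The policy.* Let $\delta_j=1-p_j$. Then $\delta_0=0$,
$$\delta_1=(1-\gamma)\eta/Z_1\ge\eta/2,\qquad\delta_2=(1-\gamma)\eta(2-\eta)/Z_2\le2\delta_1 .$$
The last inequality holds because $2Z_2-(2-\eta)Z_1=\eta(1-2\gamma+\gamma\eta)\ge0$. The expected loss of the decision of $\pi$ is therefore $\frac13\sum_js_j\delta_j\le-\eta/24$.

Since $HJ\ge T/6$, the regret in the real run is at least
$$HJ\Big(\frac1{48\sqrt n}-\frac1{400N}\Big)\ge\frac T{330\sqrt n}.$$
The larger of the two lower bounds is at least $(\min\{T,R/\gamma\}+T/\sqrt n)/342$. ∎

### A.3 Proof of Theorem 3.5

Take $\mathcal X=\{0,1\}$ and $\mathcal U=\{0,+,-\}$, with $d$ and $d_{\mathcal X}$ discrete. Let $x_1=0$ and $c_t(x,u)=1-x$. There are $J=\lfloor\min\{T/\kappa,R/\gamma\}\rfloor$ episodes of $\kappa$ rounds, each with an independent uniform sign $\sigma_e$.

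In the first round of episode $e$, the next state is $\mathbf 1[u=\sigma_e]$. The state is then held fixed until the last round of the episode resets it to 0. After the final episode, $f_t\equiv0$. A tracker that copies the reference actions is off the reference for at most $\kappa$ rounds per jump, so the system is $\kappa$-recoverable.

The baseline always plays 0. In the first round of an episode, $\pi$ plays $\sigma_e$, while the weak controller plays each sign with probability $\gamma$ and otherwise plays 0. Both play 0 in all other rounds.

In rounds $2,\dots,\kappa$ of an episode, the weak controller is at $z_t^\pi$ with probability $\gamma$ and at $z^0_t$ otherwise. In the first round, the wrong sign lowers its expected gain by at most $\gamma$. So it is $(\gamma,\gamma J)$-weak, and $\gamma J\le R$.

The booster has no information about $\sigma_e$ when it must guess it. Its regret is at least $J(\kappa-1)/2\ge\frac18\min\{T,\kappa R/\gamma\}$. ∎

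### A.4 Proof of Theorem 3.6

Since $h$ is not affine, there are $v,v'\in\mathcal U^H$ and $q\in(0,1)$ such that, with $\bar v=qv+(1-q)v'$,
$$2a:=h(\bar v)-qh(v)-(1-q)h(v')\ne0 .$$
Exchanging $h$ and $1-h$ if necessary, assume $a>0$.

Use $J=\lfloor T/H\rfloor$ episodes of $H$ rounds, with zero loss except in the last round of each. Independently for each episode, choose one of two types with equal probability:

- The loss is $h$, and $\pi$ plays $v$ with probability $q$ and $v'$ otherwise.
- The loss is $1-h$, and $\pi$ plays $\bar v$.

The expected loss of $\pi$ is $1/2-a$ per episode. Under either type, its mean action sequence is $\bar v$.

Let $B=2\sqrt{HT\ln(NT)}$. The controller $\mathcal A$ plays $\bar v$ in every episode until its regret against $\pi$, on the losses it receives, first exceeds $B$. From then on it copies $\pi$. In leftover rounds, both play the same fixed action. The regret of $\mathcal A$ is always at most $B+H$.

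Consider the ideal run in which no copy changes its rule. Condition on the types and the booster's coins. The losses passed to the copies are then fixed, and the episodes of $\pi$ are independent with mean $\bar v$. By Jensen's inequality, the regret of a copy up to round $t$ has nonpositive mean. Changing one episode of $\pi$ changes this regret by at most $2H$. By McDiarmid's inequality, it exceeds $B$ with probability at most $\exp(-B^2/(2HT))=(NT)^{-2}$.

By a union bound over copies and rounds, the real and ideal runs coincide except with probability $1/(NT)$. In the ideal run, the booster's actions in an episode are independent of that episode's type, so its expected loss is $1/2$ per episode. Its regret in the real run is at least $aJ-J/(NT)\ge aJ-1$. ∎

### A.5 Proof of Theorem 5.3

Let $p=\sqrt{R/(HNT)}$. If $p>1/N$, the claimed bound exceeds $T$, so assume $p\le1/N$. Draw independent marks $m_t$ in advance, equal to each $i\in[N]$ with probability $p$ and to 0 otherwise. Set $m_t=0$ for $t\le0$. Call round $t$ *clear* if the previous $H-1$ marks are zero.

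Run Algorithm 2 with two changes.

1. If $t$ is clear and $m_t=i\ge1$, play the actions of $\mathcal A_i$ in rounds $t-H+1,\dots,t$. Two such probes never overlap.
2. Let $\hat\ell_t^i=\ell_t\cdot\mathbf 1[t\text{ is clear},\ m_t=i]/p$, and pass to $\mathcal A_i$ the loss
$$\tfrac p3\big(\hat\ell^i_t(v)+2\lambda_i(k_t^{i-1})\mathbf 1[v\ne v_t^0]\big).$$

This loss lies in $[0,1]$, and the booster knows its value at the actions of $\mathcal A_i$. Conditioned on the marks and on the coins of the earlier copies, the sequence is fixed. So (5) holds with $\hat\ell^i$ in place of $\ell$, with $3R/p$ in place of $3R$, and with an expectation on the right.

The mark $m_t$ is independent of the actions of $\mathcal A_i$ up to round $t$ together with the event that $t$ is clear. That event fails with probability at most $HNp$. Replacing $\hat\ell^i$ by $\ell$ therefore changes the expected gain of $\mathcal A_i$, and that of $\pi$, by at most $HNpT$. Hence (5) holds for $\ell$ with $3R/p+2HNpT$ in place of $3R$.

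The argument of Section A.1 now bounds the regret of the chosen lane. The probes alter at most $2HNpT$ of the booster's losses in expectation. Thus
$$\mathrm{Regret}\le\frac{3R/p+4HNpT}{\gamma}+\frac{2T}{\sqrt n},$$
which is the claimed bound. ∎

### A.6 Proof of Theorem 5.4

We apply the extrapolation of [11] and the inner optimizer of [5] to measures on $\mathcal X\times\mathcal U$. Write $\langle h,\nu\rangle=\int h\,d\nu$. Let $\mu_t$ be the empirical measure of $z_t^1,\dots,z_t^N$, and define the signed measures
$$\nu_t^i=\big(\delta_{z_t^i}-(1-\gamma)b_t\big)/\gamma,\qquad\nu_t=\tfrac1N\textstyle\sum_i\nu_t^i .$$

**The reference.** Let $\Delta_t$ be the least cost of transporting $(1-\gamma)b_t$ onto a measure $\mu'_t\le\mu_t$. For an optimal $\mu_t'$, the measure $p_t=(\mu_t-\mu_t')/\gamma$ is a probability measure. It satisfies $|\langle h,p_t-\nu_t\rangle|\le\Delta_t/\gamma$ for every 1-Lipschitz $h$.

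The image of $\nu_t$ under $f_t$ is the state marginal of $\nu_{t+1}$. By Kantorovich duality, the image of $p_t$ and the state marginal of $p_{t+1}$ therefore have a coupling with expected distance at most $(L\Delta_t+\Delta_{t+1})/\gamma$. Use these couplings to draw the reference causally, with $\tilde z_t\sim p_t$, and track it. Given the copies, the booster's expected cost is at most
$$\sum_t\big(\langle c_t,\nu_t\rangle+\Lambda\Delta_t/\gamma\big).\tag{6}$$

**The prices.** Fix $t$, and let $y_1,\dots,y_m$ contain the support of $b_t$. For $\theta\in[0,1]^m$, put $h_\theta(z)=\max_j(\theta_j-d(z,y_j))_+$. Linear programming duality gives
$$\Delta_t=\max_{\theta\in[0,1]^m}\frac1N\sum_iF_i(\theta),\qquad F_i(\theta)=(1-\gamma)\sum_jb_t(y_j)\theta_j-h_\theta(z_t^i).$$
The constraint $\theta_j\le1$ corresponds to allowing mass to be discarded at unit cost. This does not change the optimum, because all distances are at most 1.

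Each $F_i$ is concave, with supergradients of norm at most $\sqrt2$. Projected gradient ascent [19] over $i=1,\dots,N$ produces points $\theta^i$ with regret at most $\sqrt{2mN}$, where $\theta^i$ depends only on the earlier copies.

Let $h^i_t=h_{\theta^i}$. It is nonnegative and 1-Lipschitz, and $h_t^i(y_j)\ge\theta^i_j$. Hence $F_i(\theta^i)\le-\gamma\langle h_t^i,\nu_t^i\rangle$, and (6) is at most
$$\frac1N\sum_i\sum_t\langle c_t-\Lambda h_t^i,\ \nu_t^i\rangle+\frac{\Lambda T}\gamma\sqrt{\frac{2m}N}.$$
Pass $(c_t-\Lambda h^i_t)/(1+\Lambda)$ to $\mathcal A_i$, and condition on the earlier copies as before. Definition 3.1 and $h_t^i\ge0$ give
$$\mathbb E\sum_t\langle c_t-\Lambda h_t^i,\nu_t^i\rangle\le\sum_tc_t(z_t^\pi)+\frac{(1+\Lambda)R}{\gamma}$$
for every $i$ and every $\pi\in\Pi$. Averaging over $i$ proves the theorem. ∎
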